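# Small trees that no case weighting can reach: limits of bootstrap BUMPing with the Gini index

Claude

*Autonomous unpublished manuscript*

**Abstract**

BUMPing grows a tree on each of many bootstrap samples and keeps the best one. With selection by posterior probability, it has been proposed as a cheap search for the maximum a posteriori tree. We prove two limits on this search for two-class trees grown with the Gini index. First, we construct data sets of n cases and O(log n) predictors that are fitted exactly by a tree with 24 leaves, although every greedy tree that fits them has depth Ω(log n). This holds for all nonnegative case weights and all ways of breaking ties, so neither more nor larger resamples help. Second, we give a model with a perfect tree of polylogarithmic size in which the best pruned tree from B bootstrap samples has generalization error max{B^{−1/n} − 1/2, 0} + o(1) in probability. In this model, beating a coin by a fixed margin takes exponentially many samples, and the threshold for vanishing error is B = 2^{(1+o(1))n}.

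*Key words:* BUMPing, case weights, decision trees, Gini index, lower bounds, posterior probability

## 1 Introduction

Classification trees are usually grown one split at a time, each split minimizing an impurity measure (Breiman et al., 1984). Greedy growth can miss a small and accurate tree, and a common remedy is to reweight the cases and grow again. BUMPing (Tibshirani and Knight, 1999) takes its weights from the bootstrap. Kim, Kim and Jeon (2006) select among the resulting trees by posterior probability. They present their method, BUMP-MAP, as a cheaper alternative to the Markov chain search of Chipman et al. (1998).

There are reasons to expect reweighting to work. Skewing (Page and Ray, 2003) lets greedy learners handle parity, and in an idealized setting it finds a relevant variable of any Boolean function (Rosell et al., 2005). The closest negative results restrict the distribution that the learner sees. Blanc et al. (2021) construct targets that defeat impurity heuristics under balanced product distributions. Tan et al. (2024) prove sample size lower bounds for greedy trees and random forests with uniform binary predictors. Neither result covers the best of all weightings, because a favourable weighting may be far from a product distribution.

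This article asks how far such a search can go. Our main result is that, for the Gini index, **the size of the smallest exactly fitting tree obtainable by reweighting is not bounded by any function of the optimal size**. The weights may be arbitrary nonnegative reals, chosen with knowledge of the optimal tree. Our second result concerns prediction. For a simple model, it gives the exact trade-off between the number of ordinary bootstrap samples and the best attainable error.

Section 2 fixes the definitions. Section 3 proves the main result and applies it to BUMP-MAP. Section 4 derives the trade-off, and Section 5 discusses the scope of both results.

## 2 Review of greedy trees and BUMPing

### 2.1 Weighted greedy trees

Give each case of a finite data set a nonnegative weight. For a set v of cases, let w_c(v) be the weight of class c ∈ {0,1}, and put

$$
I(v)=\frac{w_0(v)w_1(v)}{w_0(v)+w_1(v)},\qquad \mu(v)=\min\{w_0(v),w_1(v)\},
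$$

with I(v) = 0 if v has no weight. The Gini impurity I is concave and nondecreasing in the two weights, and

$$
\mu(v)/2\le I(v)\le \mu(v). \tag{1}
$$

We identify a node with the set of cases in it. As in CART, a split uses a binary predictor or any subset of the levels of a categorical predictor.

A tree is *greedy* if each internal node has μ(v) > 0 and its split minimizes the total impurity of the two children. Ties and stopping are unrestricted, so every pruned subtree of a greedy tree is greedy. A tree *fits* the data if no leaf contains cases of both classes. Cases of weight zero count in this definition.

### 2.2 BUMP-MAP

BUMP-MAP grows and prunes trees on B bootstrap samples from a training set 𝓛. It returns the candidate with the largest posterior probability given 𝓛. With the uniform leaf prior used by Kim, Kim and Jeon for two classes,

$$
P(T\mid\mathcal L)\ \propto\ \pi(T)\prod_{t\text{ leaf}}\left[(n_t+1)\binom{n_t}{n_{t1}}\right]^{-1}. \tag{2}
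$$

Here leaf t contains n_t cases, of which n_{t1} are in class 1. The prior factor π(T) ∈ (0,1] depends only on the shape of T. We regard its hyperparameters as fixed, and we take the growing criterion to be the Gini index.

## 3 A small tree that no weighting reaches

Take twelve *addresses*, divided into triples M₁, …, M₄. Orient every pair of addresses as follows. Each triple is a directed triangle. Between triples, all arcs follow M₁ → M₂ → M₃ → M₁, and M₄ points to the other three.

For m ≥ 1, the data set 𝓓_m has one case (a,y,ξ) for every address a, class y ∈ {0,1} and m-element set ξ ⊂ {1,…,16m}. Its predictors are:

- the address a, as a categorical variable;
- for each address j, a bit u_j, equal to y if a = j, to 1 if j → a, and to 0 if a → j;
- for c ∈ {0,1} and 1 ≤ r ≤ 16m, the bit h_{c,r} = 1{y = c and r ∉ ξ}.

We call the first thirteen predictors *core* and the other 32m *auxiliary*. The number of cases lies between 16^m and 24·44^m.

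**Theorem 1.** *A tree with 24 leaves and depth 5, using only core predictors, fits 𝓓_m. For every choice of nonnegative weights, every greedy tree that fits 𝓓_m tests more than m auxiliary predictors on some path.*

The small tree determines the address a in four levels and then tests u_a.

For the lower bound, suppose that a greedy tree fits 𝓓_m with at most m auxiliary predictors on each path. Lemmas 2–6 concern this tree. The idea is that competition from the auxiliary predictors forces every split to be almost perfect. Competition from the address variable then forces the addresses to be removed in a linear order, which the directed triangles prevent.

**Lemma 2.** *Let v be an internal node.*

*(a) Its children can be named v₀ and v₁ so that v_c has positive weight, at least 7/8 of it in class c. Moreover, μ(v₀) + μ(v₁) ≤ μ(v)/8. We call v_c the c-child.*

*(b) For either c, the leaf reached from v by always taking the c-child contains all but at most μ(v)/7 of the class c weight of v.*

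*(c) Move from v_c to v_{1−c} a set with weight α in class c and weight t in class 1−c. The total impurity changes by at most α − 3t/4.*

**Proof.** (a) Let c be a minority class of v. Each ξ contains 1/16 of the indices. Hence, for some r, the class c cases of v with r ∈ ξ weigh at most μ(v)/16. By (1), splitting on h_{c,r} leaves impurity at most μ(v)/16. The greedy split does at least as well, so (1) gives μ(v₀) + μ(v₁) ≤ μ(v)/8.

If one class were a weak minority in both children, this sum would be at least μ(v). The children therefore have opposite majorities, and we name them accordingly. Then

$$
w_c(v_c)\ge\mu(v)-\mu(v_{1-c})\ge 7\mu(v)/8\ge 7\mu(v_c).
$$

(b) A step from a node loses class c weight equal to μ of its (1−c)-child. By (a), the total loss is at most μ(v)(8^{−1} + 8^{−2} + ⋯).

(c) Let q, q′ ≤ 1/8 be the minority shares in v_c and v_{1−c}. The derivative of I in the weight of one class is the squared share of the other class. By concavity, the change is at most

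$$
\alpha\{(1-q')^2-q^2\}+t\{q'^2-(1-q)^2\}\le\alpha-3t/4.\qquad\blacksquare
$$

**Lemma 3.** *If a c-child v is split by an auxiliary predictor, that predictor has the form h_{1−c,r}. Its value 0 gives the c-child of v, which retains every class c case of v.*

**Proof.** Suppose that v is split by h_{c,r}. The value 1 child contains only class c, so it is the c-child. The value 0 child has weight μ(v) in class 1−c and at most μ(v)/8 in class c.

Move this value 0 child from v to the sibling of v. By Lemma 2(c), the impurity of the parent's split strictly decreases, and the side of v is now pure. Next move to this pure side all cases of the sibling with h_{c,r} = 1. Monotonicity of I shows that the impurity does not increase. The result is the split of the parent by h_{c,r}, contradicting greediness.

The second assertion follows because h_{1−c,r} = 1 only in class 1−c. ∎

Call a pair (a,y) a *cell*. Core predictors depend only on the cell. A node *contains* a cell or an address if it contains a case with that cell or address. A node is *regular* if every auxiliary test above it had value 0.

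**Lemma 4.** *A regular node contains exactly the cells that satisfy the core tests above it. A regular leaf contains exactly one cell.*

**Proof.** For the first assertion, choose ξ to include all the indices r tested on the path. There are at most m of them.

Every leaf is nonempty by Lemma 2(a). If a regular leaf contains (a,c), it must exclude (a,1−c). Thus u_a was tested, with value c. If the leaf also contains (b,c) with b ≠ a, then u_b was tested with value c as well. But the value of u_a at address b differs from the value of u_b at address a, a contradiction. ∎

For a regular node v, follow value 0 through auxiliary splits until a leaf or a core split is reached. Call that node v*. By Lemma 4, v and v* contain the same cells. If there are at least two, v* has a core split.

Now let v be a regular c-child. By Lemma 3, following c-children from v passes through v* and ends in a regular leaf. That leaf contains a single cell (a,c). We call a the *anchor* of v. The nodes v and v* have the same anchor and the same class c cases. Lemma 2(b), applied at v*, gives

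$$
w_c\{\text{cases of }v\text{ with address}\ne a\}\le\mu(v^*)/7. \tag{3}
$$

An address *straddles* a core split if both children contain it. Only a split by u_j can be straddled, and only by j. A core split that no address straddles is *flat*. On its node, a flat split coincides with a split by the address variable.

**Lemma 5.** *Let v be the c-child of a core split at a regular node. Suppose that v contains at least two cells and that its anchor a does not straddle this split.*

*(a) The node v\* is split by u_a, and both its children have anchor a.*

*(b) If the split above v is flat, the c-child of v\* contains only the cell (a,c).*

**Proof.** (a) Move all cases of v with address other than a to the sibling of v. The result separates address a from the rest, so it is an available split of the parent. By (3), the class c weight moved is at most μ(v*)/7.

Suppose that the (1−c)-child of v* had an anchor other than a. By Lemma 2(b), the class 1−c weight moved would be at least 6μ(v*)/7. Lemma 2(c) would then contradict greediness. Hence both children have anchor a. So a straddles the split of v*, which must use u_a.

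(b) Let v′ be the c-child of v*. It contains (a,c) but not (a,1−c). Suppose that the set S of its other addresses is nonempty. Then (v′)* is internal, so μ′ = μ((v′)*) > 0.

Move all cases of v with address in S to the sibling of v. The new split is again a split by addresses. The predictor u_a is constant on each address in S, and no class c case is lost between v and v*. Every class c case moved therefore lies in v′, and by (3) these cases weigh at most μ′/7. On the other hand, all class 1−c cases of (v′)* are moved, and they weigh μ′. Lemma 2(c) again contradicts greediness. ∎

Call a non-root regular node *lone* if it contains only one of the two cells of its anchor. Both children in Lemma 5(a) are lone.

**Lemma 6.** *(a) The addresses in a lone node, other than its anchor, contain no directed triangle.*

*(b) The addresses in a child of a flat split at a regular node contain no directed triangle.*

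**Proof.** We prove both statements by induction on the number of cells in the node. They are trivial for one cell.

(a) Let v be a lone c-child with anchor a and at least two cells. The address a cannot straddle the split of v*. If the c-child of v* had two or more cells, Lemma 5(a) would put both cells of a in it. It therefore contains only (a,c), and the split is flat. The other child contains all the remaining addresses and has fewer cells than v. Statement (b) applies to it.

(b) Let v be such a child, with anchor a and at least two cells. By Lemma 5, v* is split by u_a, and all addresses of v other than a go to the same child. Thus a points to all of them or all of them point to a. So a lies in no directed triangle within v. That child is lone, has anchor a and has fewer cells than v. Statement (a) excludes the remaining triangles. ∎

**Proof of Theorem 1.** Follow value 0 from the root to the first core split. Its node contains all 24 cells. Let its children be v₀ and v₁, with anchors a₀ and a₁.

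Suppose that the split is flat. By Lemma 6(b), each of M₁, M₂, M₃ has an address in v₀, since it cannot lie wholly in v₁. These three addresses form a directed triangle in v₀, contradicting the same lemma.

Otherwise the split uses some u_j, and j straddles it. One of the four triples, say M, avoids j, a₀ and a₁. Every u_i with i ∉ M is constant on M. Hence M lies wholly in one child v_c.

If a_c = j, then v_c is lone, contradicting Lemma 6(a). If a_c ≠ j, Lemma 5(a) shows that v_c* is split by u_{a_c} into two lone nodes with anchor a_c. One of them contains M, again contradicting Lemma 6(a). ∎

**Corollary 7.** *Let d = |𝓓_m|, and let 𝓛 consist of d copies of 𝓓_m, so that n = d². There is a constant c > 0 such that, for large m, every possible output of BUMP-MAP has posterior probability at most n^{−c log n} times that of the 24-leaf tree. This holds for any number of resamples, of any sizes.*

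**Proof.** A resample of 𝓛 is a weighting of 𝓓_m. For the 24-leaf tree, the right side of (2) is at least a constant times (n+1)^{−24}.

A greedy tree that does not fit has a leaf with at least d cases of each class. Its value in (2) is at most 2^{−d}, which is at most d^{−m} for large m. A greedy tree that fits has more than m leaves by Theorem 1. Each contains at least d cases, so its value is also at most d^{−m}. Finally, d^{−m} = n^{−m/2} and m = Θ(log n). ∎

**Remark.** The depth in Theorem 1 has the largest possible order in the number of predictors. A path tests each binary predictor at most once and the address at most eleven times, so its length is at most 32m + 23. The address can also be replaced by a fixed number of binary predictors, one for each subset of its levels.

## 4 The number of bootstrap samples needed for prediction

Put L = log n, s = ⌈L⁷⌉, N = ⌈L³⌉ and γ = 1/L. Let Y be a fair bit. Given Y, generate the following independently.

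- The vector X ∈ {0,1}^s is zero if Y = 0. If Y = 1, it has a single 1 in a uniformly random position.
- Each of Z₁,…,Z_N equals 1 with probability 1/2 + 3γY, and equals 0 otherwise.

Since Y = X₁ ∨ ⋯ ∨ X_s, a tree with s + 1 leaves has error zero.

Draw n independent training cases, and then B independent bootstrap samples of size n. On each, grow a greedy tree until its leaves are pure, with any tie rule. Let E_B be the smallest generalization error over all pruned subtrees of these trees and all labellings of their leaves. The error of BUMP-MAP is at least E_B.

**Theorem 8.** *In this model, if n → ∞ and B^{1/n} → κ ∈ [1,∞], then*

$$
E_B\longrightarrow\max\{1/\kappa-1/2,\ 0\}\quad\text{in probability}.
$$

We need two lemmas. Consider a node with w draws, a fraction q ∈ (0,1) of which are in class 1. Let a split produce children with w^{(i)} draws and class 1 fractions q_i. Its reduction of impurity is Δ = Σ_i w^{(i)}(q_i − q)².

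Let δ be the absolute difference between the two classes in the frequency of the split variable. Then Σ_i w^{(i)}|q_i − q| = 2wq(1−q)δ. Together with the Cauchy–Schwarz inequality, this gives

$$
4wq^2(1-q)^2\delta^2\le\Delta\le 2wq(1-q)\delta. \tag{4}
$$

If an X-split removes t draws, all necessarily of class 1, direct calculation gives

$$
\Delta=w(1-q)^2\,t/(w-t). \tag{5}
$$

The first lemma uses the Z_j as weak learners, in the sense of Kearns and Mansour (1999).

**Lemma 9.** *With probability at least 1 − 2/n over the training set, every X-split in every greedy tree on every resample satisfies t/(w−t) ≥ 4γ²q². Also, every greedy split has Δ > 0.*

**Proof.** By Hoeffding's inequality, with the stated probability every training case has N^{−1}Σ_j Z_j within γ of 1/2 + 3γY. At any impure node, averaging over j then gives a Z_j with δ ≥ γ. Now compare (4) and (5). ∎

We work on this event, so greedy trees have at most n leaves and repeat no variable on a path. Let P and Q be the laws of the predictors in classes 0 and 1.

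**Lemma 10.** *Suppose that a tree has at most n leaves, repeats no variable on a path, and has O(L⁶) X-splits on each path. Then the laws of its leaf under P and Q are at total variation distance O(L^{−1/2}).*

**Proof.** Obtain Q′ from Q by setting X = 0. Given Z, the path of (0,Z) tests the position of the 1 with probability O(L⁶/s). The leaf laws under Q and Q′ are therefore within O(1/L).

Under P, each Z-split is a fair coin toss and each X-split is deterministic. The expected number of Z-splits thus equals the entropy of the leaf in bits, which is at most log₂ n. Each contributes O(γ²) to the Kullback–Leibler divergence of the leaf law under P from that under Q′. This divergence is O(1/L), and Pinsker's inequality completes the proof. ∎

**Proof of Theorem 8.** *Lower bound.* We may assume κ < 2. Call a node *depleted* if w ≥ L⁶ and q < 1/L. Cut a greedy tree at its topmost depleted nodes, and let U be their union as a region of predictor space.

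At a node with w ≥ L⁶ that is not depleted, Lemma 9 shows that an X-split divides w by at least 1 + 4L^{−4} in its value 0 child. Its other child is a leaf. For large n, a path therefore has at most L⁵ such splits. Once w < L⁶, fewer than L⁶ further splits are possible.

Lemma 10 thus applies to the cut tree. The error of the original tree, and of each pruned subtree, is at least

$$
\frac12\sum_{\text{leaves }\ell\text{ outside }U}\min\{P(\ell),Q(\ell)\}\ \ge\ \frac{1-Q(U)}2-o(1). \tag{6}
$$

The set U is a union of at most n/L⁶ subcubes, each defined by at most L⁵ + N tests. There are only exp{O(n log L/L)} = e^{o(n)} such unions. By Hoeffding's inequality, with probability tending to one, the fraction of training cases that lie in U and have class 1 is Q(U)/2 + o(1), uniformly over these unions.

The bootstrap sample contains at most n/L draws from those cases. For fixed U, this has probability at most

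$$
\binom{n}{\lfloor n/L\rfloor}\{1-Q(U)/2+o(1)\}^{\,n-n/L}=e^{o(n)}\{1-Q(U)/2\}^n.
$$

Fix ε > 0 and take a union bound over U and the B samples. With probability tending to one, every U that occurs satisfies 1 − Q(U)/2 ≥ 1/κ − ε. Substituting this in (6) proves the lower bound.

*Upper bound.* The root alone has error 1/2, so assume κ > 1. Fix a dyadic fraction ρ ∈ (0,1), with denominator 2^k, such that 1 − ρ/2 > 1/κ. Put

$$
U=\Big\{\sum_{j\le k}2^{j-1}Z_j<\rho2^k\Big\},\qquad G=U\cap\{Y=1\},\qquad M=\lfloor\sqrt n\rfloor.
$$

The training frequency of G tends to ρ/2. A bootstrap sample therefore has exactly M draws in G with probability at least e^{−o(n)}(1 − ρ/2)^n. With probability tending to one, some sample has this property. Take the first.

Conditionally, its draws in G and outside G are independent draws from the two corresponding parts of the training set. There are exp{O(L^{10})} events determined by Y and the leaf of a tree with at most L⁹ leaves. Apply Hoeffding's inequality to the training set and then to the resample. Uniformly over these events, the frequencies in the two groups of draws are within o(1) of the probabilities given G and given its complement.

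First consider a node defined by some of Z₁,…,Z_k that meets both U and its complement. It has order n draws of each class. Every X_i, and every Z_j with j > k, has δ = o(1). In the limit, (Z₁,…,Z_k) is uniform on the node in class 0, and uniform on the part outside U in class 1. That part is a nonempty proper increasing subset, so some untested Z_j with j ≤ k has δ bounded away from zero.

By (4), the greedy split uses one of the first k variables Z_j. Within k levels, the tree therefore reaches nodes that lie inside U or outside U. Prune the latter.

Each node inside U starts with order n draws of class 0 and at most M draws of class 1. Suppose that the current node still has order n draws, of which b ≥ 1 are in class 1. Then q = O(n^{−1/2}). Some X_i removes at least b/s draws, so (5) shows that the greedy split has Δ ≥ b/(2s).

The child with q_i ≤ q contributes at most wq² = bq ≤ b/(4s) to Δ. Let the other child have w′ draws, b′ of them in class 1. Then b′²/w′ ≥ b/(4s), and consequently

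$$
b'\ge b/(4s),\qquad w'\le 4sb'.
$$

Make this child a leaf with label 1, and continue in its sibling. At most 4sM = o(n) draws are removed in total, so the assumption on the current node persists. After O(sL) steps, no class 1 draw remains.

Label all other leaves 0. The pruned tree has O(2^k sL) ≤ L⁹ leaves. It classifies every draw in G correctly and misclassifies o(n) draws of class 0. By the uniform approximation above, its generalization error is at most (1 − ρ)/2 + o(1). Letting ρ increase to min{1, 2 − 2/κ} completes the proof. ∎

## 5 Discussions

Both obstacles lie in the set of candidate trees, so a better prior or selection rule cannot remove them. In Theorem 1, no weighting produces a small tree that fits. In Theorem 8, accurate candidates exist, but the resamples that produce them are exponentially rare.

The results have different scopes. Theorem 1 concerns exact fitting, tree size and the number of predictors used. It does not force a large error, since one auxiliary predictor already misclassifies only 1/32 of 𝓓_m. Its bound on the number of leaves is logarithmic in the sample size, and we do not know whether a larger gap is possible when the optimal size is fixed.

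Theorem 8 concerns error in one model. Its lower bound applies to BUMP-MAP, while its upper bound allows the best pruning and selection. Both theorems assume that no minimum node size restricts the competing splits. The proofs do not cover the entropy criterion, for which (1) has no analogue with constant factors.
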